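# Real Powers of the Inverse Generalized Variance for Measures on the Line

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inverse generalized variance compares two measures through the power $-1/2$ of a determinant, built on the variance matrix of their mixture or on the centered Gram matrix of their support. In unbounded dimension, only the integer powers of this kernel remain positive definite. We show that one-dimensional data can escape this restriction, even in feature spaces of infinite dimension. The Hankel determinant of moments, raised to the power $-\beta$, is completely monotone for every real $\beta\ge1$ and every size of the matrix. The general results on determinants give a threshold that grows with the size. We also show that the property fails for $1/2<\beta<2/3$, so the best uniform threshold lies between $2/3$ and $1$. It follows that every real power $r\ge3$ of the Gram determinant kernel is positive definite for the sinc and hyperbolic secant base kernels, and that their Gram matrices have nonnegative $\beta$-permanents for all $\beta\geq1$.

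## 1 Introduction

A convenient way to compare two clouds of points is to map them into the feature space of a base kernel $\kappa$ and to examine their second-order statistics there [KJ03]. Cuturi, Fukumizu and Vert [CFV05] proved that

$$k_0(\mu,\mu')=\det\Big(I+\tfrac1\eta\,\Sigma\big(\tfrac{\mu+\mu'}2\big)\Big)^{-1/2},\qquad\eta>0,$$

is a positive definite (p.d.) kernel on probability measures. Here $\Sigma$ is the variance operator in feature space. For atomic measures, meaning measures with finite support, it can be replaced by a centered Gram matrix.

Cuturi [Cut09] looked for other spectral functions with this property, and constructed them as Laplace transforms on the cone of positive semidefinite matrices. His series kernel $k_M$ equals $k_0$ with $\eta=1/\delta$, since its coefficients satisfy $\sum_k c_kz^k=\det(I-z\delta\Sigma)^{-1/2}$.

The simplest further candidates are the powers $k_0^{2\beta}$, and the Laplace transform method reaches few of them. By Gindikin's theorem [Gin75], [SS14, Theorem 1.3], $\det^{-\beta}$ is the Laplace transform of a positive measure on real symmetric $N\times N$ matrices exactly when

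$$\beta\in\{0,\tfrac12,1,\tfrac32,\dots\}\cup[\tfrac{N-1}2,\infty).\tag{1}$$

Only half-integers survive as $N$ grows. Brändén [Brä12] used this fact to disprove the conjecture of Shirai and Takahashi [ST03] that $\beta$-permanents of positive semidefinite matrices are nonnegative on a whole half-line of exponents.

More exponents may be allowed once the base kernel is fixed. For Green functions of Markov processes, the uncentered determinant allows all $\beta>0$ [EK09]. For smooth kernels on the line, we shall see that the constraints come from Hankel determinants. The results of Scott and Sokal [SS14] give the exponents (1) for these determinants. Wei's theorem [Wei26] covers all hyperbolic polynomials, with a threshold of $4096$ times the square of the number of variables. Neither result gives an exponent, other than a half-integer, that is valid for Hankel determinants of all sizes, and we know of no earlier result that does.

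Write $\mathcal W$ for the set of exponents valid for all sizes. We prove that

*(i)* $\mathcal W$ contains $[1,\infty)$;

*(ii)* $\mathcal W\cap(0,\frac23)=\{\frac12\}$;

*(iii)* $k_0^r$ is p.d. for all real $r\ge3$ and all $\eta$ when $\kappa$ is an integrable kernel, such as $\sin(x-x')/(x-x')$ or $1/\cosh(x-x')$. For Loewner kernels, such as $1/(x+x')$, this holds for all $r\geq2$.

We do not decide which points of $[\frac23,1)$ belong to $\mathcal W$.

Section 2 relates variances to Hankel determinants. Section 3 proves *(i)* by inverting a Laplace transform in the coordinates of Gauss quadrature. Section 4 proves *(ii)*, and Section 5 carries both results over to clouds of points.

## 2 Semigroup Functions on the Moment Curve

Following [Cut09], we call a function $\psi$ on a convex set p.d. if $(\mu,\mu')\mapsto\psi(\frac{\mu+\mu'}2)$ is a p.d. kernel. Laplace transforms of positive measures are p.d., and so are products, mixtures and pointwise limits of p.d. functions.

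We use the following converse, due to Nussbaum [Nus55]; see also [SS14, Section 6]. A continuous p.d. function on an open convex cone $\Omega$, bounded on $y+\Omega$ for each $y\in\Omega$, is the Laplace transform of a positive measure on the dual cone. Having such a representation is equivalent to complete monotonicity [SS14, Theorem 2.2].

We identify $y\in\mathbb R^{2n+1}$ with the linear functional $x^k\mapsto y_k$ on polynomials of degree at most $2n$, and write $\delta_z$ for evaluation at $z$. Set

$$H(y)=(y_{j+k})_{0\le j,k\le n},\qquad D_n(y)=\det H(y),\qquad\Omega_n=\{y:H(y)\succ0\}.$$

Nonnegative univariate polynomials are sums of squares. The dual cone of $\Omega_n$ is therefore the cone $\mathcal P_n$ of nonnegative polynomials of degree at most $2n$.

For a probability measure $\mu$ on $\mathbb R$ with moments $y$, let $\Sigma_n(\mu)$ be the variance matrix of $(x,x^2,\dots,x^n)$. Taking a Schur complement gives $\det\Sigma_n(\mu)=D_n(y)$.

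**Definition 1.** *The set $\mathcal W$ consists of the $\beta\ge0$ such that, for every $n\ge0$, there is a positive measure $R$ on $\mathcal P_n$ with*

$$D_n(y)^{-\beta}=\int_{\mathcal P_n}e^{-y(p)}\,R(dp),\qquad y\in\Omega_n.\tag{2}$$

**Lemma 2.** *The set $\mathcal W$ contains $0$ and $\frac12$ and is closed under addition. Moreover, $\beta\geq0$ lies in $\mathcal W$ if and only if, for every $n\geq1$, the function $\det\Sigma_n(\mu)^{-\beta}$ is p.d. on atomic probability measures with more than $n$ atoms.*

*Proof.* For $\beta=0$, take a unit mass at the origin. For $\beta=\frac12$, integrate $e^{-y(f^2)}$ over the polynomials $f$ of degree at most $n$. Sums of exponents correspond to convolutions of measures. Formula (2) shows that $\det\Sigma_n^{-\beta}$ is p.d. when $\beta\in\mathcal W$.

Conversely, the convex cone generated by the $\delta_x$ with $x\ne0$ has dual cone $\mathcal P_n$. Its closure is thus $\overline{\Omega_n}$, and so it contains $\Omega_n$. Given finitely many $y^j\in\Omega_n$, choose atomic measures $\nu_j$ on $\mathbb R\setminus\{0\}$ such that $x^2\nu_j$ has moments $y^j$. For $\mu_j=(1-\varepsilon\nu_j(\mathbb R))\delta_0+\varepsilon\nu_j$ we have

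$$\Sigma_{n+1}\big(\tfrac{\mu_j+\mu_k}2\big)=\varepsilon H\big(\tfrac{y^j+y^k}2\big)+O(\varepsilon^2).$$

Letting $\varepsilon\to0$ shows that $D_n^{-\beta}$ is p.d. on $\Omega_n$. It is bounded by $D_n(y)^{-\beta}$ on $y+\Omega_n$, so Nussbaum's theorem applies. ∎

## 3 Laplace Transforms on the Cone of Nonnegative Polynomials

For $n=0$, formula (2) is the gamma integral, so we fix $n\ge1$. Let $E\simeq\mathbb R^{2n}$ be the space of real polynomials of degree less than $2n$, with Lebesgue measure on the coefficients. For $r\in E$ put $p_r=x^{2n}+r$.

For $\zeta=(\zeta_0,\dots,\zeta_{2n-1})\in\mathbb C^{2n}$, viewed as a functional on $E$, put

$$A(\zeta)=(\zeta_{j+k})_{0\le j,k<n},\qquad b(\zeta)=(\zeta_n,\dots,\zeta_{2n-1})^\top,\qquad h(\zeta)=b^\top A^{-1}b.$$

Let $U=\{u\in\mathbb R^{2n}:A(u)\succ0\}$. For $u\in U$ we have

$$D_n(u,y_{2n})=\det A(u)\,\big(y_{2n}-h(u)\big),\tag{3}$$

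and $h(u)$ is the least $y_{2n}$ for which $H(u,y_{2n})\succeq0$.

On the tube $U+i\mathbb R^{2n}$ the eigenvalues of $A$ have positive real part. We define $\log\det A$ as the sum of their principal logarithms, and set

$$L_\beta(\zeta)=\det A(\zeta)^{-\beta}e^{h(\zeta)},\qquad\beta\in\mathbb C.$$

For $\zeta=u+i\xi$ in the tube,

$$|\det A(\zeta)|\ge\det A(u),\qquad\operatorname{Re}h(\zeta)\le h(u).\tag{4}$$

The first inequality follows by diagonalizing the forms $A(u)$ and $A(\xi)$ simultaneously. For the second, let $v=(-A(\zeta)^{-1}b(\zeta),1)$. Then $v^*H(\zeta,h(u))v=h(u)-h(\zeta)$, and the symmetric matrix $H(\zeta,h(u))$ has positive semidefinite real part.

We invert the Laplace transform by a contour integral, as in [Går51]. For $\phi\in C_c^\infty(E)$ let

$$\tilde\phi(\zeta)=\int_Ee^{\zeta(r)}\phi(r)\,dr,\qquad T_\beta(\phi)=\frac1{(2\pi)^{2n}}\int_{\mathbb R^{2n}}L_\beta(u+i\xi)\,\tilde\phi(u+i\xi)\,d\xi.\tag{5}$$

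By (4), the integrand decreases rapidly in $\xi$, locally uniformly in $u$ and $\beta$. Hence $T_\beta(\phi)$ is entire in $\beta$. By Cauchy's theorem it does not depend on $u\in U$.

**Lemma 3.** *For $\beta>0$, the distribution $T_\beta$ is supported in the closed convex set $Q=\{r\in E:p_r\in\mathcal P_n\}$.*

*Proof.* By a partition of unity, it suffices to consider $\phi$ such that $p_r(x_0)\le-\varepsilon$ on its support, for some real $x_0$ and some $\varepsilon>0$.

Evaluate (5) at $u_\tau=u+\tau\delta_{x_0}$ with $\tau>0$. We have $\det A(u_\tau)\ge\det A(u)$, and the minimality property of $h$ gives $h(u_\tau)\le h(u)+\tau x_0^{2n}$. By (4) and integration by parts,

$$|L_\beta(u_\tau+i\xi)|\le Ce^{\tau x_0^{2n}},\qquad|\tilde\phi(u_\tau+i\xi)|\le C\Big(\frac{1+\tau}{1+|\xi|}\Big)^{2n+1}e^{-\tau(\varepsilon+x_0^{2n})}.$$

Letting $\tau\to\infty$ gives $T_\beta(\phi)=0$. ∎

From now on we write $\theta=2-\beta$.

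### 3.1 The case $\operatorname{Re}\beta<0$

Let $\mathcal N$ be the family of $n$-element sets $z=\{z_1,\dots,z_n\}\subset\mathbb C$ that are stable under conjugation. Let $\mathcal N_s$ consist of those with exactly $s$ nonreal pairs, and write $\Delta(z)=\prod_{j<k}(z_k-z_j)$.

The measure $dz$ on $\mathcal N$ is a product of Lebesgue measure for each real node and twice the planar Lebesgue measure for each node in the upper half-plane. Each set is counted once.

Let $V_z\simeq\mathbb R^{n-2s}\times\mathbb C^s$ be the space of weights $w=(w_j)$ that are real at real nodes and conjugate at conjugate nodes. Its measure $dw$ follows the same convention.

Fix $\phi$. For $\operatorname{Re}\theta>0$ define

$$G_\theta(z)=|\Delta(z)|^{2\theta}\int_{V_z}\prod_{j=1}^n|w_j|^{\theta-1}\prod_{z_j\in\mathbb R}e^{-\frac{i\pi\beta}2\operatorname{sgn}w_j}\left[\int_E\phi(r)\,e^{i\sum_jw_jp_r(z_j)}dr\right]dw.\tag{6}$$

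The affine map $r\mapsto(p_r(z_j))_j$ is onto $V_z$. The bracket is therefore the Fourier transform of a smooth compactly supported function on $V_z$. Thus (6) converges absolutely and is holomorphic in $\theta$.

**Lemma 4.** *For $\operatorname{Re}\beta<0$,*

$$T_\beta(\phi)=\frac1{(2\pi)^{2n}}\int_{\mathcal N}G_\theta(z)\,dz.\tag{7}$$

*On the line $\operatorname{Re}\theta=3$ we have $|G_\theta(z)|\le e^{n\pi|\operatorname{Im}\theta|/2}g_1(z)$ for an integrable function $g_1$.*

*Proof.* Replace $u$ by $\varepsilon u$ in (5) and let $\varepsilon\to0$. Since $\operatorname{Re}\beta<0$, (4) bounds $L_\beta$ by a polynomial in $|\xi|$, uniformly in $\varepsilon\leq1$. Dominated convergence gives

$$(2\pi)^{2n}T_\beta(\phi)=\int|\det A(\xi)|^{-\beta}\,e^{-\frac{i\pi\beta}2\operatorname{sig}A(\xi)}\,e^{ih(\xi)}\,\tilde\phi(i\xi)\,d\xi,\tag{8}$$

where $\operatorname{sig}$ is the number of positive eigenvalues minus the number of negative ones.

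We now use the classical parametrization of Prony and Gauss. If $\det A(\xi)\ne0$, there is a unique monic polynomial $q$ of degree $n$ with $\xi(qf)=0$ whenever $\deg f<n$. Outside a proper algebraic set of $\xi$, its roots are simple and form a set $z\in\mathcal N$. Division by $q$ then gives

$$\xi=\sum_jw_j\delta_{z_j}\qquad\text{for a unique }w\in V_z.$$

For any functional of this form, $A(\xi)=M\operatorname{diag}(w)M^\top$ and $b(\xi)=M(w_jz_j^n)_j$, where $M$ is the Vandermonde matrix. Consequently

$$\det A(\xi)=\Delta(z)^2\prod_jw_j,\qquad h(\xi)=\sum_jw_jz_j^{2n},\qquad\operatorname{sig}A(\xi)=\sum_{z_j\in\mathbb R}\operatorname{sgn}w_j.$$

The last formula holds because a conjugate pair contributes the form $2\operatorname{Re}(w_jf(z_j)^2)$, whose signature is zero.

It follows that $(z,w)\mapsto\xi$, restricted to weights that are all nonzero, is a bijection onto a set of full measure. Its Jacobian is $\prod_jw_j$ times a confluent Vandermonde determinant, so

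$$d\xi=|\Delta(z)|^4\prod_j|w_j|\;dw\,dz.$$

The factors $2$ in our measures account for $|dz_j\wedge d\bar z_j|=2\,d^2z_j$, and likewise for $w_j$.

Substitution in (8) gives (7). For $g_1$, take (6) at $\theta=3$ with the integrand of the outer integral replaced by its modulus. Then $\int g_1\,dz=\int|\det A(\xi)|\,|\tilde\phi(i\xi)|\,d\xi<\infty$. ∎

### 3.2 The case $1<\beta<3/2$

For $0<\operatorname{Re}\theta<1$, the standard Fourier transforms of homogeneous functions, in the sense of tempered distributions, are

$$\int_{\mathbb R}|w|^{\theta-1}e^{-\frac{i\pi\beta}2\operatorname{sgn}w}e^{iwt}\,dw=2\Gamma(\theta)\cos\Big(\frac\pi2(\theta\operatorname{sgn}t-\beta)\Big)|t|^{-\theta}=\Gamma(\theta)\,c_\theta(t)\,|t|^{-\theta},$$

$$\int_{\mathbb C}|w|^{2\theta-2}e^{2i\operatorname{Re}(wt)}\,2\,d^2w=\frac{2\pi\Gamma(\theta)}{\Gamma(1-\theta)}|t|^{-2\theta}=2\sin(\pi\theta)\,\Gamma(\theta)^2\,|t|^{-2\theta}.$$

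Here $c_\theta(t)=-2\cos\pi\theta$ for $t>0$, and $c_\theta(t)=-2$ for $t<0$. All the functions involved are locally integrable. Applying the tensor product of these identities to (6), we obtain for $z\in\mathcal N_s$

$$G_\theta(z)=\Gamma(\theta)^n(2\sin\pi\theta)^s\,|\Delta(z)|^{2\theta}\int_E\phi(r)\prod_{z_j\in\mathbb R}c_\theta(p_r(z_j))\prod_{j=1}^n|p_r(z_j)|^{-\theta}\,dr.\tag{9}$$

For $\frac12<\theta<1$, both $\sin\pi\theta$ and $-\cos\pi\theta$ are positive. This is the source of positivity, and it does not depend on $n$. It remains to carry (7) into that range.

**Lemma 5.** *For $\frac12<\sigma<1$, the function*

$$g_0(z)=|\Delta(z)|^{2\sigma}\int_E|\phi(r)|\prod_j|p_r(z_j)|^{-\sigma}\,dr$$

*is integrable on $\mathcal N$. Formula (7) holds for $\frac12<\theta<1$.*

*Proof.* Choose $\varrho\ge1$ such that $|p_r(t)|\ge|t|^{2n}/2$ for all complex $t$ with $|t|>\varrho$ and all $r\in\operatorname{supp}\phi$. Let $z'\subset z$ consist of the nodes of modulus at most $\varrho$, and let $k$ be their number.

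Fix all coefficients of $r$ except the lowest $k$. These $k$ coefficients are mapped affinely onto the values $(p_r(z_j))_{z_j\in z'}\in V_{z'}$, with Jacobian $|\Delta(z')|$. The values are uniformly bounded for $r\in\operatorname{supp}\phi$. Since $\sigma<1$, the function $|t|^{-\sigma}$ is locally integrable on $\mathbb R$, and $|t|^{-2\sigma}$ is locally integrable on $\mathbb C$. Therefore, with $C$ independent of $z$,

$$\int_E|\phi(r)|\prod_j|p_r(z_j)|^{-\sigma}dr\le\frac C{|\Delta(z')|}\prod_{z_j\notin z'}|z_j|^{-2n\sigma}.$$

We also have $|\Delta(z)|\le C|\Delta(z')|\prod_{z_j\notin z'}|z_j|^{n-1}$. Since $2\sigma>1$,

$$g_0(z)\le C\,|\Delta(z')|^{2\sigma-1}\prod_{z_j\notin z'}|z_j|^{-2\sigma}\le C'\prod_{j=1}^n(1+|z_j|)^{-2\sigma}.$$

A real node contributes $\int_{\mathbb R}(1+|t|)^{-2\sigma}dt$, and a conjugate pair contributes at most $\int_{\mathbb C}(1+|t|)^{-4\sigma}d^2t$. Both are finite, so $g_0$ is integrable.

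Now fix $z$. By (6), $e^{\theta^2}G_\theta(z)$ is holomorphic on a neighborhood of the strip $\sigma\le\operatorname{Re}\theta\le3$, and tends to zero at infinity within the strip. On the left edge it is bounded by $Cg_0(z)$, by (9). On the right edge it is bounded by $Cg_1(z)$, by Lemma 4. The maximum principle gives

$$|e^{\theta^2}G_\theta(z)|\le C\big(g_0(z)+g_1(z)\big)$$

throughout the strip, with $C$ independent of $z$.

Hence the right side of (7) is holomorphic inside the strip. It agrees with the entire function $T_{2-\theta}(\phi)$ for $2<\operatorname{Re}\theta<3$, and therefore everywhere inside. Finally, $\sigma$ can be taken arbitrarily close to $\frac12$. ∎

**Theorem 6.** *Every real $\beta\ge1$ belongs to $\mathcal W$. For $1<\beta<\frac32$ and $y\in\Omega_n$,*

$$D_n(y)^{-\beta}=\frac1{\Gamma(\beta)}\int_0^\infty\tau^{(n+1)\beta-1}\int_Qe^{-\tau y(p_r)}\rho_\beta(r)\,dr\,d\tau,\tag{10}$$

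*where, with $\theta=2-\beta$,*

$$\rho_\beta(r)=\frac{\Gamma(\theta)^n}{(2\pi)^{2n}}\sum_{s=0}^{\lfloor n/2\rfloor}(-2\cos\pi\theta)^{n-2s}(2\sin\pi\theta)^s\int_{\mathcal N_s}\frac{|\Delta(z)|^{2\theta}}{\prod_j|p_r(z_j)|^\theta}\,dz\ \ge0.$$

*Proof.* Let $1<\beta<\frac32$. By (7), (9), Lemma 5 and Fubini's theorem, $T_\beta$ is a locally integrable function. It equals $\rho_\beta$ almost everywhere on $Q$. By Lemma 3 it vanishes almost everywhere outside $Q$.

Fix $u\in U$. Formula (5) says that the nonnegative function $e^{-u(r)}\rho_\beta(r)\mathbf 1_Q(r)$ is the inverse Fourier transform of the bounded continuous function $\xi\mapsto L_\beta(u+i\xi)$. Testing against $e^{-\varepsilon|r|^2}$ and letting $\varepsilon\to0$ gives

$$L_\beta(u)=\int_Qe^{-u(r)}\rho_\beta(r)\,dr.$$

For $y=(u,y_{2n})\in\Omega_n$, formula (3) and the gamma integral give

$$D_n(y)^{-\beta}=\frac1{\Gamma(\beta)}\int_0^\infty\tau^{(n+1)\beta-1}e^{-\tau y_{2n}}L_\beta(\tau u)\,d\tau.$$

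This proves (10), so $(1,\frac32)\subset\mathcal W$.

Every $\beta\ge1$ is either a multiple of $\frac12$, or the sum of a point of $(1,\frac32)$ and a nonnegative multiple of $\frac12$. Lemma 2 completes the proof. ∎

The integrals defining $\rho_\beta$ are Coulomb gas integrals of the kind studied by Dotsenko and Fateev [DF85]. For $n=1$ and $p_r=(x-c)^2+v^2$ with $v>0$, the formula gives

$$\rho_\beta=\frac{v^{2\beta-3}}{2\sqrt\pi\,\Gamma(\beta-\frac12)},$$

in agreement with the classical density for $2\times2$ matrices.

## 4 A Gap Above the Exponent $1/2$

Since $\mathcal W$ contains $\frac12$ and $[1,\infty)$, one might expect it to contain every $\beta\ge\frac12$. We rule this out using the complex determinant

$$J(\gamma)=\det(\gamma_{j+k})_{0\le j,k\le2},\qquad\gamma\in\mathbb C^5.$$

For $\phi\in C_c^\infty(\mathbb C^5)$ write $\hat\phi(\gamma)=\int e^{i\operatorname{Re}\sum_l\gamma_lp_l}\phi(p)\,dp$.

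For $0<\beta<1$, the function $|J|^{-2\beta}$ is locally integrable. To see this, apply the bound $\int_{|t|\le1}|at+a'|^{-2\beta}d^2t\le C|a|^{-2\beta}$ to the variable $\gamma_4$, whose coefficient in $J$ is $\gamma_0\gamma_2-\gamma_1^2$. Then apply it to $\gamma_2$, and finally to $\gamma_0$. By homogeneity, $\int|J|^{-2\beta}\hat\phi$ converges absolutely and is holomorphic for $\operatorname{Re}\beta<1$.

**Lemma 7.** *If $\beta\in\mathcal W\cap(0,1)$, then $\int|J|^{-2\beta}\hat\phi\ge0$ for every test function $\phi\ge0$.*

*Proof.* Take $n=9$ and the basis $f_j=(x-i)^j(x+i)^{9-j}$, $0\le j\le9$. The product $f_j\bar f_k$ depends only on $j-k$, and these nineteen products form a basis of the polynomials of degree at most $18$. A fixed congruence therefore identifies the real Hankel matrices $H(y)$ with all Hermitian Toeplitz matrices $(c_{j-k})$ of size $10$.

Let $y\in\Omega_9$ correspond to the identity matrix. Let $\xi$ correspond to $c_0=\dots=c_4=0$ and $c_{9-l}=\gamma_l$ for $0\le l\le4$. This second matrix has zero diagonal $5\times5$ blocks. Its lower left block, with the rows reversed, is

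$$B=(\gamma_{j+k})_{0\le j,k\le4},\qquad\text{where }\gamma_l=0\text{ for }l>4.$$

Hence $D_9(y+i\xi)/D_9(y)=\det(I+BB^*)$. By (2) and analytic continuation, $\gamma\mapsto\det(I+BB^*)^{-\beta}$ is the characteristic function of a probability measure on $\mathbb C^5$. Its integral against $\hat\phi$ is thus nonnegative. This remains true after each $\gamma_l$ is replaced by $\varepsilon^{l-5}\gamma_l$ in $B$; call the resulting matrix $B_\varepsilon$.

By the Cauchy–Binet formula, $\det(I+B_\varepsilon B_\varepsilon^*)$ is the sum of the squared moduli of all minors of $B_\varepsilon$, including the empty one. The minor with rows $S$ and columns $S'$ carries $\varepsilon$ to the power

$$\sum_{j\in S}(j-\tfrac52)+\sum_{k\in S'}(k-\tfrac52)\ge-9,$$

with equality only for $S=S'=\{0,1,2\}$. So $\varepsilon^{18}\det(I+B_\varepsilon B_\varepsilon^*)$ decreases to $|J(\gamma)|^2$ as $\varepsilon\downarrow0$. Dominated convergence concludes the proof. ∎

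We need two classical formulas. The first is the functional equation of a prehomogeneous vector space over $\mathbb C$ [SaS74, Igu86], applied to complex symmetric $3\times3$ matrices with the pairing $\operatorname{Re}\operatorname{tr}(XS)$. Put $Z(s)=\Gamma(s+1)\Gamma(s+\frac32)\Gamma(s+2)$. For test functions $\Psi$,

$$\int|\det X|^{-2\beta}\,\hat\Psi(X)\,dX=C_0C_1^\beta\,\frac{Z(-\beta)}{Z(\beta-2)}\int|\det S|^{2\beta-4}\,\Psi(S)\,dS,\tag{11}$$

where $C_0,C_1>0$ are constants and both sides are continued meromorphically in $\beta$.

The second is the complex beta integral, the one-variable case of the complex integral in [DF85]. For $a,a',a''>0$ with sum $1$,

$$\int_{\mathbb C}|t|^{2a-2}|1-t|^{2a'-2}d^2t=\pi\,\frac{\Gamma(a)\Gamma(a')\Gamma(a'')}{\Gamma(1-a)\Gamma(1-a')\Gamma(1-a'')}.\tag{12}$$

**Theorem 8.** $\mathcal W\cap(0,\frac23)=\{\frac12\}$.

*Proof.* The cone $\Omega_1$ consists of all positive definite $2\times2$ matrices, so (1) excludes $(0,\frac12)$. It remains to exclude $(\frac12,\frac23)$.

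Use the linear coordinates

$$X=\begin{pmatrix}\gamma_0&\gamma_1&\gamma_2+\frac\tau2\\ \gamma_1&\gamma_2&\gamma_3\\ \gamma_2+\frac\tau2&\gamma_3&\gamma_4\end{pmatrix},\qquad S=\begin{pmatrix}p_0&\frac{p_1}2&t\\ \frac{p_1}2&p_2-2t&\frac{p_3}2\\ t&\frac{p_3}2&p_4\end{pmatrix},$$

in which $\operatorname{tr}(XS)=\sum_l\gamma_lp_l+\tau t$. The determinant $P_p(t)=\det S$ is a cubic in $t$ with leading coefficient $2$. At $p^*=(0,2,0,0,1)$ it equals $2t^3-1$, so its roots are simple for $p$ near $p^*$. For such $p$, put

$$F_\theta(p)=\int_{\mathbb C}|P_p(t)|^{-2\theta}d^2t,\qquad\tfrac13<\operatorname{Re}\theta<1.$$

Near each root we can use $v=P_p(t)$ as a coordinate, and the distribution $|v|^{-2\theta}$ on $\mathbb C$ has poles only at positive integers $\theta$. By a partition of unity, $F_\theta(p)$ extends holomorphically to $\{\operatorname{Re}\theta>\frac13\}\setminus\{1,2,\dots\}$. The extension is jointly continuous in $(\theta,p)$.

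Let $\phi$ be supported near $p^*$, and let $\chi\in C_c^\infty(\mathbb C)$ equal $1$ near the origin. Apply (11) to $\Psi=\phi(p)\chi(\varepsilon t)$, with $-1<\beta<0$, and let $\varepsilon\to0$.

On the left, $|\det X|^{-2\beta}$ is continuous and of polynomial growth, and $\varepsilon^{-2}\hat\chi(\tau/\varepsilon)$ is $(2\pi)^2$ times an approximate identity. On the right, the cutoff affects only large $t$, where $|P_p(t)|^{-2\theta}$ is integrable. We obtain

$$(2\pi)^2\int|J|^{-2\beta}\hat\phi=C_0C_1^\beta\int\frac{Z(-\beta)}{Z(\beta-2)}F_{2-\beta}(p)\,\phi(p)\,dp.\tag{13}$$

By analytic continuation, (13) also holds for $\frac12<\beta<\frac23$.

At $p^*$, the substitution $v=2t^3$ and formula (12) give, for a constant $C_2>0$,

$$F_\theta(p^*)=\frac{2^{-2/3}}3\int_{\mathbb C}|v|^{-4/3}|1-v|^{-2\theta}d^2v=C_2\,\frac{\Gamma(1-\theta)\Gamma(\theta-\frac13)}{\Gamma(\theta)\Gamma(\frac43-\theta)}.$$

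The last expression also gives the continuation in $\theta$. Therefore

$$\frac{Z(-\beta)}{Z(\beta-2)}F_{2-\beta}(p^*)=C_2\,\frac{\Gamma(1-\beta)\,\Gamma(\frac32-\beta)\,\Gamma(\frac53-\beta)}{\Gamma(\beta)\,\Gamma(\beta-\frac12)\,\Gamma(\beta-\frac23)}.$$

For $\frac12<\beta<\frac23$, the factor $\Gamma(\beta-\frac23)$ is negative and all the others are positive. By continuity, (13) is negative for any nonzero $\phi\ge0$ supported close enough to $p^*$. Lemma 7 then shows that $\beta\notin\mathcal W$. ∎

## 5 Explicit Kernels for Clouds of Points

### 5.1 Integrable Base Kernels

Following the terminology that stems from [IIKS90], we call a p.d. kernel $\kappa$ on a set $\mathcal X$ *integrable* if

$$(\lambda(x)-\lambda(x'))\,\kappa(x,x')=f(x)g(x')-g(x)f(x')$$

for real functions $\lambda,f,g$ with $\lambda$ injective. It is a *Loewner kernel* if one can take $g=1$. All Christoffel–Darboux kernels are integrable. The following examples have infinite rank.

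| $\kappa(x,x')$ | $\mathcal X$ | $\lambda$ | $f$ | $g$ |
|---|---|---|---|---|
| $\sin(x-x')/(x-x')$ | $\mathbb R$ | $x$ | $\sin x$ | $\cos x$ |
| $1/\cosh(x-x')$ | $\mathbb R$ | $e^{4x}$ | $2e^{3x}$ | $e^x$ |
| $1/(x+x')$ | $(0,\infty)$ | $x^2$ | $x$ | $1$ |

The next proof uses the classical correspondence between Loewner and Hankel matrices [Fie84].

**Proposition 9.** *Let $K$ be the Gram matrix of an integrable kernel at $N$ distinct points, and let $\beta\in\mathcal W$. There is a random vector $Y\in[0,\infty)^N$ such that*

$$\mathbb E\,e^{-\sum_ja_jY_j}=\det(I+K\operatorname{diag}a)^{-\beta},\qquad a\in[0,\infty)^N.$$

*In particular, for every real $\beta\ge1$,*

$$\operatorname{per}_\beta K=\sum_{\pi\in\mathfrak S_N}\beta^{\operatorname{cycles}(\pi)}\prod_jK_{j,\pi(j)}\ge0.$$

*Proof.* By the continuity theorem for Laplace transforms, the first assertion is preserved under limits of $K$. Let $\lambda_j$ be the values of $\lambda$ at the given points. The commutator of $\operatorname{diag}(\lambda_j)$ with $K$ is $fg^\top-gf^\top$, and it is unchanged when $\varepsilon I$ is added to $K$. We may therefore assume that $K$ is invertible.

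Multiplying the commutator on both sides by $M=K^{-1}$ gives real vectors $v,w$ with

$$(\lambda_j-\lambda_k)M_{jk}=v_jw_k-w_jv_k.$$

We may also assume that every $w_j$ is nonzero. Indeed, we can perturb $w$, keep the diagonal of $M$, and define its other entries by this formula.

Let $q=\prod_j(x-\lambda_j)$ and $\ell_j=w_j\,q/(x-\lambda_j)$. By partial fractions, the $2N$ polynomials $q\ell_j$ and $\ell_j^2$ form a basis of the polynomials of degree less than $2N$. Define a functional by $y(q\ell_j)=v_j$ and $y(\ell_j^2)=M_{jj}$. The identity

$$(\lambda_j-\lambda_k)\ell_j\ell_k=w_k\,q\ell_j-w_j\,q\ell_k$$

shows that $y(\ell_j\ell_k)=M_{jk}$ for all $j,k$. The $\ell_j$ form a basis of the polynomials of degree less than $N$, so $y$ restricts to an element of $\Omega_{N-1}$.

In the same basis, $y_a=y+\sum_ja_j\ell_j(\lambda_j)^{-2}\delta_{\lambda_j}$ has Gram matrix $M+\operatorname{diag}a$. Hence

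$$\det(I+K\operatorname{diag}a)=D_{N-1}(y_a)/D_{N-1}(y).$$

It now suffices to draw $p$ from the probability measure $D_{N-1}(y)^\beta e^{-y(p)}R(dp)$ and to set $Y_j=p(\lambda_j)/\ell_j(\lambda_j)^2$.

Finally, $\operatorname{per}_\beta K$ is the coefficient of $a_1\cdots a_N$ in $\det(I-K\operatorname{diag}a)^{-\beta}$ [VJ88]. It therefore equals $\mathbb E[Y_1\cdots Y_N]\geq0$. ∎

**Corollary 10.** *Let $\eta>0$. If $\kappa$ is integrable, then $k_0^r$ is a p.d. kernel on atomic probability measures for every real $r\ge3$. If $\kappa$ is a Loewner kernel, the same holds for every real $r\ge2$.*

*Proof.* Absorb $1/\eta$ into $\kappa$ and write $r=2\beta$. Finitely many atomic measures have a common finite support. Let $K$ be its Gram matrix, realized by vectors $\Phi_1,\dots,\Phi_N\in\mathbb R^N$. For probability weights $a$, put

$$m=\sum_ja_j\Phi_j,\qquad C=\sum_ja_j\Phi_j\Phi_j^\top,\qquad\Sigma=C-mm^\top.$$

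Then $\det(I+C)=\det(I+K\operatorname{diag}a)$. Also $\det(I+\Sigma)=s\det(I+C)$, where $s=1-m^\top(I+C)^{-1}m>0$.

For a centered Gaussian vector $G$ with covariance $K$, completing the square gives

$$\mathbb E\,e^{-\frac12\sum_ja_j(G_j-c)^2}=\det(I+C)^{-1/2}e^{-c^2s/2}.$$

Integrating against $c^{2\beta-1}dc$, we find

$$\det(I+\Sigma)^{-\beta}=\frac{\det(I+C)^{-(\beta-1/2)}}{2^{\beta-1}\Gamma(\beta)}\int_0^\infty c^{2\beta-1}\,\mathbb E\,e^{-\frac12\sum_ja_j(G_j-c)^2}dc.$$

The integral is a Laplace transform in $a$. For $\beta\geq\frac32$, so is the factor in front of it, by Theorem 6 and Proposition 9. This proves the first assertion.

If $\kappa$ is a Loewner kernel, so is $\kappa+c$ for $c>0$, with $f$ replaced by $f+c\lambda$. Using the feature vectors $(\sqrt c,\Phi_j)$ gives

$$\frac{\det\big(I+(K+c\mathbf 1\mathbf 1^\top)\operatorname{diag}a\big)}{1+c}=\det\Big(I+C-\frac c{1+c}mm^\top\Big)\xrightarrow[c\to\infty]{}\det(I+\Sigma).$$

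By Proposition 9, $\det(I+\Sigma)^{-\beta}$ is then p.d. for every $\beta\in\mathcal W$. ∎

### 5.2 Smooth Base Kernels

The gap of Section 4 constrains every nondegenerate smooth base kernel on the line.

**Proposition 11.** *Let $\kappa$ be a kernel on an open interval with a $C^\infty$ feature map $\Phi$. Suppose that $\Phi'(x_*),\Phi''(x_*),\dots$ are linearly independent at some point $x_*$. If $\beta>0$ and $k_0^{2\beta}$ is p.d. on atomic probability measures for a sequence of values $\eta\to0$, then $\beta\in\mathcal W$.*

*Proof.* Let $e_k$ be the $k$-th elementary symmetric function of the eigenvalues. Applying the Cauchy–Binet formula to each principal minor gives

$$e_k(\Sigma(\mu))=\frac1{(k+1)!}\int\Big\|\bigwedge_{j=1}^k\big(\Phi(x_j)-\Phi(x_0)\big)\Big\|^2d\mu^{\otimes(k+1)}.$$

In the same way, $\det\Sigma_k(\mu)=\frac1{(k+1)!}\int\Delta(x_0,\dots,x_k)^2\,d\mu^{\otimes(k+1)}$.

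By Newton's interpolation formula, the wedge product equals

$$\Delta(x_0,\dots,x_k)\;\Phi[x_0,x_1]\wedge\dots\wedge\Phi[x_0,\dots,x_k],$$

where the brackets denote divided differences. Let $\mu_\varepsilon$ be the image of an atomic probability measure $\mu$ on $\mathbb R$ under $x\mapsto x_*+\varepsilon x$. Then

$$e_k(\Sigma(\mu_\varepsilon))=\varepsilon^{k(k+1)}\big(\omega_k\det\Sigma_k(\mu)+o(1)\big),\qquad\omega_k=\Big\|\bigwedge_{j=1}^k\frac{\Phi^{(j)}(x_*)}{j!}\Big\|^2>0.$$

Fix $n\geq1$ and define $\varepsilon$ by $\eta=\varepsilon^{2n+1}$. In the finite sum $\det(I+\Sigma/\eta)=\sum_k\eta^{-k}e_k(\Sigma)$, the $k$-th term carries the factor $\varepsilon^{(k-n)^2-n^2}$. Therefore

$$\varepsilon^{n^2}\det\big(I+\Sigma(\mu_\varepsilon)/\eta\big)\longrightarrow\omega_n\det\Sigma_n(\mu).$$

The map $\mu\mapsto\mu_\varepsilon$ is affine, so $\det\Sigma_n^{-\beta}$ is p.d. on measures with more than $n$ atoms. This holds for every $n$, and Lemma 2 gives $\beta\in\mathcal W$. ∎

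The hypothesis holds for every smooth stationary kernel whose spectral measure has infinite support, since the derivatives of the feature map $x\mapsto e^{itx}$ at $0$ are the monomials $(it)^k$. For the sinc and hyperbolic secant kernels, $k_0^r$ is thus p.d. for all $\eta$ when $r\in\{1,2\}\cup[3,\infty)$. For each $r\in(0,1)\cup(1,\frac43)$, it fails to be p.d. once $\eta$ is small enough.

The hypothesis also holds for $1/(x+x')$, whose feature map is $x\mapsto e^{-tx}\in L^2(0,\infty)$. For this kernel, Proposition 11 and the proof of Corollary 10 show that, for $\beta\geq0$, $k_0^{2\beta}$ is p.d. for all $\eta$ exactly when $\beta\in\mathcal W$.
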